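\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\se}{\mathfrak{se}}
\newcommand{\Sph}{\mathrm{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\Eu}{\mathcal{E}_u}
\newcommand{\td}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ad}{Ad}

\title{A short proof of almost-global tracking for the\\
spatial-error unicycle controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hampsey, van Goor and Mahony used the spatial group error on $\SE(2)$ to design a gradient tracking controller for the kinematic unicycle.
In this paper, we give a short proof that their controller is almost-globally asymptotically stable and locally exponentially stable when the desired trajectory is persistently exciting and has bounded position.
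Both properties follow from one elementary integral inequality, without Barbalat's lemma, stability theorems for linear time-varying systems, or bounds on the desired velocities.
The original statement also says that exactly one initial error fails to converge to the identity.
We show that this clause is false, and prove in its place that the exceptional set is closed and has measure zero.
We also show by example that the bound on the desired position cannot be dropped.
\end{abstract}

\section{Introduction}

Steering a wheeled robot along a planned path is a basic task in mobile robotics, and the kinematic unicycle is its usual model.
The vehicle has three states and only two inputs, so at each instant there is a direction of error that feedback cannot correct.
Tracking is possible because this direction changes as the desired trajectory evolves.
A stability proof has to turn that change into a decrease of the error.

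In \citet{kanayama}, tracking was obtained with an error expressed in a body-fixed frame.
In \citet{source}, the spatial error $E = XX_d^{-1}$ was used instead, together with a projected gradient feedback.
The main result there (Theorem 5.1) is almost-global asymptotic and local exponential stability under persistent excitation.
Boundedness of the desired trajectory is assumed in the introduction of that paper, and the proof uses bounds on the desired position and on both desired velocities.
Convergence is obtained from a bound on the second derivative of a Lyapunov function, Barbalat's lemma, and a limit lemma for exciting signals.
The exponential rate comes from a separate analysis of the linearisation, which follows \citet{trumpf} and rests on theorems of \citet{morgan} and \citet{hale}.
In \citet{cdc}, the design was extended to general Lie groups.
We have consulted only the abstract of that paper, and our comparisons refer to the 2023 text.

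In this paper, we derive the theorem from a single inequality, which bounds a signal by its excited components and its derivative over one window of excitation.
Applied to the gradient of the Lyapunov function, it gives convergence and the exponential rate in a few lines.
Applied to the difference of two solutions, it shows that the initial errors attracted to the unstable equilibrium form a null set.
This last step is missing from \citet{source}, where instability of the equilibrium is taken to imply that it attracts no other point.
We show that the resulting claim, that the complement of the basin of attraction is a singleton, fails for every desired trajectory.
All other conclusions of the theorem are proved here, and of the three boundedness assumptions only the one on position is retained.

The controller and the Lyapunov function are those of \citet{source}, and our tools have classical origins.
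Freezing a signal over one window is the standard way to estimate decay rates of linear gradient algorithms; see \citet{anderson}, and \citet{chitour} for a recent account.
Evaluating an indefinite quadratic form on the difference of two solutions is the cone argument of stable manifold theory \citep{zgliczynski}.
Pulling a local null set back along the dynamics is the usual last step in proofs of saddle avoidance, a problem treated for non-autonomous optimisation methods by \citet{musat}.
No result from these works is needed below.

\section{Preliminaries}

Let $R(\theta)$ be the planar rotation through $\theta \in \Sph^1 = \R/2\pi\mathbb{Z}$, and set $J = R(\pi/2)$ and $e_1 = (1,0)^\top$.
Then $J^\top = -J$, $J^2 = -I_2$ and $R'(\theta) = JR(\theta)$.
The group of planar rigid motions is
\[
\SE(2) = \left\{ \begin{pmatrix} R(\theta) & p \\ 0 & 1 \end{pmatrix} : \theta \in \Sph^1,\ p \in \R^2 \right\}.
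\]
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\mathbb F}$ for the Frobenius norm.
A subset of $\SE(2)$ is \emph{null} if it has Lebesgue measure zero in one, and hence any, smooth system of coordinates.

A continuous matrix function $A$ on $[0,\infty)$ is \emph{persistently exciting} if there are $\varepsilon, T > 0$ such that
\begin{equation}\label{eq:pe}
\int_t^{t+T} |A(\tau)x|^2 \td\tau \geq \varepsilon |x|^2
\qquad \text{for all $t \geq 0$ and all constant vectors $x$.}
\end{equation}

\section{Problem Description}

The pose $X \in \SE(2)$ of the unicycle has heading $\theta$ and position $p$, which respond to the input $u = (\Omega, v)$ according to
\[
\dot\theta = \Omega, \qquad \dot p = v R(\theta) e_1 .
\]
The desired pose $X_d(t)$, $t \geq 0$, has components $(\theta_d, p_d)$ that obey the same equations with a locally integrable input $u_d$.
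Write $R_d = R(\theta_d)$ and $\tilde u = (\tilde\Omega, \tilde v) = u - u_d$.
The aim is to drive the spatial error $E = XX_d^{-1}$ to the identity $I$.
When $p_d$ is bounded, this gives $X - X_d = (E - I)X_d \to 0$.

\section{The Spatial Group Error}

The error $E$ has angle $\theta_E = \theta - \theta_d$, rotation $R_E = R(\theta_E)$ and translation $p_E = p - R_E p_d$.
We use the global coordinates $(\theta_E, q)$, where $q = R_E^\top p_E = R_E^\top p - p_d$.
Differentiating gives
\begin{equation}\label{eq:error}
\dot\theta_E = \tilde\Omega, \qquad
\dot q = -\tilde\Omega J (q + p_d) + \tilde v R_d e_1 .
\end{equation}
Define
\[
\calL(E) = \tfrac12 \|E - I\|_{\mathbb F}^2 = 2(1 - \cos\theta_E) + \tfrac12 |q|^2
\]
and
\[
A(t) = \begin{pmatrix} 2 & p_d^\top J \\ 0 & e_1^\top R_d^\top \end{pmatrix}, \qquad
C(E) = \begin{pmatrix} \sin\theta_E \\ q \end{pmatrix}, \qquad
H(E) = \begin{pmatrix} \frac12 \cos\theta_E & 0 \\ -\frac12 J q & I_2 \end{pmatrix}.
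\]
In the notation of \citet{source}, $A = B^\top \Ad_{X_d}^{\vee\top} S$ and $C = \mathbb{P}_{\se(2)}(E^\top E - E^\top)^\vee$.
The vector $C$ vanishes at exactly two points: the identity, where $\calL = 0$, and
\[
\Eu = \begin{pmatrix} R(\pi) & 0 \\ 0 & 1 \end{pmatrix},
\]
where $\calL = 4$.

\begin{lemma}\label{lem:identities}
Along any solution of \eqref{eq:error},
\[
\dot\calL = \tilde u^\top A C, \qquad
\dot C = H A^\top \tilde u, \qquad
|C|^2 \geq (1 - \calL/4)\,\calL .
\]
\end{lemma}

\begin{proof}
We have $A^\top \tilde u = (2\tilde\Omega,\ -\tilde\Omega J p_d + \tilde v R_d e_1)$.
The two identities follow on comparing this with \eqref{eq:error} and using $q^\top J q = 0$.
For the inequality, put $a = 2(1 - \cos\theta_E) \leq \calL$.
Then $\sin^2\theta_E = (1 - a/4)a \geq (1 - \calL/4)a$, and we add $|q|^2 \geq (1 - \calL/4)\,|q|^2/2$.
\end{proof}

\section{Lyapunov analysis on $\SE(2)$}

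The feedback of \citet{source} is $\tilde u = -AC$.
Under this feedback, $C$ can move only while $\calL$ is decreasing.
If $\calL$ barely drops over a window, then $C$ is almost constant there and $AC$ is small, so excitation forces $C$ itself to be small.
The proof below makes this quantitative.

\begin{theorem}\label{thm:main}
Apply the control $\tilde u = -AC$, that is,
\[
\tilde\Omega = -2\sin\theta_E - p_d^\top J R_E^\top p_E, \qquad
\tilde v = -e_1^\top R_d^\top R_E^\top p_E .
\]
Then $I$ is a uniformly stable equilibrium of \eqref{eq:error}.
Suppose also that $p_d$ is bounded and that $A$ is persistently exciting \eqref{eq:pe}.
Then, for every initial time $t_0 \geq 0$:
\begin{enumerate}
\item The identity is almost-globally asymptotically stable.
Every solution converges to $I$ or to $\Eu$, and the initial errors for which the limit is $\Eu$ form a closed null set.
\item The identity is locally exponentially stable.
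For each $\ell \in (0,4)$ there is $\lambda \in (0,1)$, independent of $t_0$, such that $\calL(E(t_0)) \leq \ell$ implies
\[
\|E(t) - I\|_{\mathbb F}^2 \leq \lambda^{\lfloor (t - t_0)/T \rfloor}\, \|E(t_0) - I\|_{\mathbb F}^2
\qquad (t \geq t_0).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:identities}, the closed loop satisfies
\begin{equation}\label{eq:closed}
\dot\calL = -|AC|^2, \qquad \dot C = -H A^\top A C .
\end{equation}
Hence $\|E - I\|_{\mathbb F}$ is non-increasing, so solutions exist for all $t \geq t_0$ and $I$ is uniformly stable.

\medskip\noindent\emph{Convergence and rate.}
Under the additional assumptions $M = \sup_t \|A(t)\|$ is finite.
The Cauchy--Schwarz inequality then gives a constant $K \geq 1$ such that every $C^1$ curve $z$ in $\R^3$ satisfies
\begin{equation}\label{eq:window}
|z(t)|^2 \leq K \int_t^{t+T} \bigl( |Az|^2 + |\dot z|^2 \bigr) \td\tau
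\end{equation}
(Lemma~\ref{lem:window} in the Appendix).
Let $\ell > 0$ and consider a solution with $\calL(t_0) \leq \ell$.
It stays in the compact set $\{\calL \leq \ell\}$, on which $\|H\| \leq h$ for some $h$, so $|\dot C| \leq hM|AC|$.
Taking $z = C$ in \eqref{eq:window} and $k = K(1 + h^2M^2)$ gives
\begin{equation}\label{eq:drop}
|C(t)|^2 \leq k \bigl( \calL(t) - \calL(t+T) \bigr).
\end{equation}

If $\ell < 4$, then $|C|^2 \geq (1 - \ell/4)\calL$ turns \eqref{eq:drop} into $\calL(t+T) \leq \lambda \calL(t)$ with $\lambda = 1 - (1 - \ell/4)/k$.
Iterating proves claim (2).

For any $\ell$, the monotone function $\calL(t)$ has a limit, so \eqref{eq:drop} gives $C(t) \to 0$.
By continuity, $E(t)$ converges to $I$ or to $\Eu$.
The limit is $\Eu$ exactly when $\calL(t) \geq 4$ for all $t$, which is a closed condition on $E(t_0)$.

\medskip\noindent\emph{The exceptional set is null.}
Fix $\delta \in (0,\frac12]$ with $KT(2M^2 + 5M^4)\delta < 1$, and let
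\[
N = \{ E : \cos\theta_E < 0,\ |C| \leq \delta \},
\]
a compact neighbourhood of $\Eu$.
On $N$, $\cos\theta_E = -(1 - \sin^2\theta_E)^{1/2}$ is a $1$-Lipschitz function of $\sin\theta_E$.
Thus $C$ determines $E$ on $N$, and $H$ is a $\frac12$-Lipschitz function of $C$ whose value at $C = 0$ is $H_u = \diag(-\frac12, 1, 1)$.
For an integer $n \geq t_0$, let $W_n$ be the closed set of values $E(n)$ of solutions that lie in $N$ for all $t \geq n$.
We claim that two points of $W_n$ with the same $q$ are equal.

Let $E_1, E_2$ be the corresponding solutions, and put $C_i = C(E_i)$, $H_i = H(E_i)$ and $z = C_1 - C_2$.
We know that $z \to 0$.
Integrating \eqref{eq:drop} gives $\int_n^\infty |C_i|^2 \leq kT\calL(E_i(n))$, so $Z = \int_n^\infty |z|^2$ is finite.
By \eqref{eq:closed},
\begin{equation}\label{eq:difference}
\dot z = -H_u A^\top A z + r, \qquad
r = (H_u - H_1) A^\top A z + (H_2 - H_1) A^\top A C_2 ,
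\end{equation}
and the Lipschitz bound gives $|r| \leq \delta M^2 |z|$.
The indefinite form
\[
V = \tfrac12 z^\top H_u^{-1} z = \tfrac12 |q_1 - q_2|^2 - (\sin\theta_{E_1} - \sin\theta_{E_2})^2
\]
therefore satisfies $\dot V \leq -|Az|^2 + 2\delta M^2 |z|^2$.
Now $V(n) \leq 0$, because $q_1(n) = q_2(n)$, while $V(t) \to 0$.
Integrating, and then using $|\dot z| \leq M|Az| + \delta M^2|z|$ from \eqref{eq:difference}, we obtain
\[
\int_n^\infty |Az|^2 \leq 2\delta M^2 Z, \qquad
\int_n^\infty |\dot z|^2 \leq (4\delta + 2\delta^2) M^4 Z \leq 5\delta M^4 Z .
\]
Integrating \eqref{eq:window} over $t \geq n$ now gives $Z \leq KT(2M^2 + 5M^4)\delta\, Z$.
Hence $Z = 0$ and $E_1(n) = E_2(n)$, as claimed.

By Fubini's theorem in the coordinates $(\theta_E, q)$, each $W_n$ is null.
So is its preimage under the flow map $E(t_0) \mapsto E(n)$, which is a diffeomorphism onto its image.
Every initial error attracted to $\Eu$ lies in one of these countably many preimages.
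This proves claim (1).
\end{proof}

\section{Examples}

Theorem~\ref{thm:main} differs from the printed statement in \citet{source} in two respects: a null set replaces the singleton $\{\Eu\}$, and the bound on $p_d$ is made explicit.
We show that the theorem is false if either change is undone.
Nothing in this section is used in its proof.

\subsection{Size of the exceptional set}

Let the desired vehicle turn on the spot, with $p_d = 0$ and $\theta_d = t$.
Then $\int_t^{t+2\pi} A^\top A \td\tau = \diag(8\pi, \pi, \pi)$, so $A$ is persistently exciting.
However, $\dot\theta_E = -2\sin\theta_E$, so no solution starting in the plane $\theta_E = \pi$ converges to $I$.
A topological obstruction of the kind studied by \citet{bhat} shows that no other desired trajectory does better.

\begin{proposition}
Apply the control $\tilde u = -AC$ with any desired trajectory.
For every $t_0 \geq 0$ and $q_0 \in \R^2$ there is $\alpha \in \Sph^1$ such that the solution with $(\theta_E, q)(t_0) = (\alpha, q_0)$ does not converge to $I$.
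\end{proposition}

\begin{proof}
Suppose not.
The open sets $\{\alpha : \calL(t) < 4\}$ increase with $t$ and cover $\Sph^1$, so one of them, say at time $t_1$, is all of $\Sph^1$.
The map $\alpha \mapsto \theta_E(t_1)$ then omits the value $\pi$ and has degree zero.
But the flow is a homotopy between this map and the identity of $\Sph^1$, which has degree one.
\end{proof}

\subsection{An unbounded exciting trajectory}

Linear gradient algorithms can stall when the exciting signal is unbounded (\citealp{barabanov}; see also \citealp[Remark 1.2]{chitour}).
The unicycle does the same on a spiral.

\begin{proposition}
Let $\rho(t) = 200 + t$, $w(t) = R(t)e_1$ and $p_d = \rho w$, with speed $v_d = |\dot p_d|$ and heading given by $R_d e_1 = \dot p_d / v_d$.
Then $A$ is persistently exciting.
Under the control $\tilde u = -AC$, however, every neighbourhood of $I$ contains a nonempty open set of errors $E(0)$ whose solutions do not converge to $I$.
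\end{proposition}

\begin{proof}
For $x = (a,y) \in \R \times \R^2$, the first entry of $A(\tau)x$ is $2a + \rho(\tau) w(\tau)^\top J y$.
With $\rho(\tau)$ replaced by $\rho(t)$, its $L^2$ norm on $[t, t+2\pi]$ is $\sigma = (8\pi a^2 + \pi\rho(t)^2|y|^2)^{1/2}$.
The replacement changes the norm by at most $2\pi^{3/2}|y| \leq \sigma/2$.
Hence \eqref{eq:pe} holds with $T = \varepsilon = 2\pi$.

Write $d = \|E(0) - I\|_{\mathbb F}$, and consider the open set of initial errors with $0 < d < 1$ and $|\tilde\Omega(0)| < 8d/\rho(0)$.
It contains $(\theta_E, q) = (0, d e_1)$ for each $d \in (0,1)$, so it meets every neighbourhood of $I$.
Along a solution from this set, $|q|$, $|\sin\theta_E|$ and $|\tilde v|$ are at most $d$.
Note that $\dot p_d = w + Jp_d$ and $\rho \leq v_d \leq \rho + 1$.
By \eqref{eq:error},
\[
\dot{\tilde\Omega} = -\bigl( \rho^2 + p_d^\top q + 2\cos\theta_E \bigr) \tilde\Omega
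- \bigl( \dot p_d^\top J q + \tilde v\, p_d^\top J R_d e_1 \bigr).
\]
The first bracket is at least $\rho^2/2$, and the second is at most $3\rho d$ in absolute value.
At a first time with $|\tilde\Omega| = 8d/\rho$, the derivative of $|\tilde\Omega| - 8d/\rho$ would be at most $-\rho d + 8d/\rho^2 < 0$, which is impossible.
Thus $|\tilde\Omega| < 8d/\rho$ for all $t$.
Moreover, $v_d \tilde v = -(w^\top q + \tilde\Omega + 2\sin\theta_E)$, so $|\tilde v| \leq 4d/\rho$.
Since $\dot\calL = -|\tilde u|^2$,
\[
\calL(t) \geq \frac{d^2}{2} - \int_0^\infty \frac{80 d^2}{\rho^2} \td\tau = \frac{d^2}{10} > 0 . \qedhere
\]
\end{proof}

\subsection{Discussion}

Inequality \eqref{eq:drop} replaces both halves of the argument in \citet{source}.
It gives $C \to 0$ without estimating $\ddot\calL$ or using Barbalat's lemma.
It also gives the exponential rate directly for the nonlinear system, on every set $\{\calL \leq \ell\}$ with $\ell < 4$.
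The threshold $4$ is optimal, since $\calL(\Eu) = 4$.
The proof never differentiates $A$, which is why it needs no bounds on the desired velocities.

\section{Conclusion}

We have given an elementary proof that the spatial-error unicycle controller is almost-globally asymptotically stable and locally exponentially stable for persistently exciting trajectories with bounded position.
The proof uses one integral inequality twice, first for a single solution and then for the difference of two.
The set of initial errors that do not converge to the identity is closed and null, but it is never a single point.

\section*{APPENDIX}

\begin{lemma}\label{lem:window}
Suppose that $A$ satisfies \eqref{eq:pe} and that $\|A(t)\| \leq M$ for all $t$.
Then \eqref{eq:window} holds for every $t \geq 0$ and every $C^1$ curve $z$ on $[t, t+T]$, with any $K \geq 2(1 + M^2T^2)/\varepsilon$.
\end{lemma}

\begin{proof}
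For $\tau \in [t, t+T]$ we have $|A(\tau)z(t)| \leq |A(\tau)z(\tau)| + M \int_t^{t+T} |\dot z|$.
Square, apply the Cauchy--Schwarz inequality to the last term, and integrate in $\tau$:
\[
\varepsilon |z(t)|^2 \leq \int_t^{t+T} |A(\tau)z(t)|^2 \td\tau
\leq 2\int_t^{t+T} |Az|^2 \td\tau + 2M^2T^2 \int_t^{t+T} |\dot z|^2 \td\tau . \qedhere
\]
\end{proof}

\end{document}
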